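# OPTIMAL RESOLVENT SPLITTING FOR GENERALIZED EQUILIBRIUM PROBLEMS AND THE UMD PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a generalized equilibrium problem with two monotone bifunctions can be solved when each bifunction is accessed only through its own resolvents. The monotone operator that regularizes a resolvent may be chosen anew at each call. The feasible set is the unit ball of a reflexive Banach space $X$, one bifunction is $1$-Lipschitz in its second argument, and the error is the dual gap. If $X$ has unconditional martingale differences (UMD) with constant $\beta_p(X)$, $1<p<\infty$, we construct a method of Peaceman–Rachford type whose error after $N$ calls is at most $\beta_p(X)/(N-1)$. For $X=L^p([0,1];Y)$ with $Y\ne\{0\}$ reflexive, we prove that the least worst-case error $\mathcal E_N$ of deterministic methods satisfies $N\mathcal E_N\to\beta_p(Y)$. Thus the Hilbert space rate $O(1/N)$ is attainable there if and only if $Y$ is a UMD space. In scalar $L^p$ the optimal constant is $\max\{p-1,1/(p-1)\}$, and an explicit method attains it.

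*2020 Mathematics Subject Classification:* 47J25, 65K15, 90C33, 46B09, 60G46.

*Keywords:* Generalized equilibrium problem, resolvent splitting, oracle complexity, UMD space, Burkholder function.

## 1. Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$ and closed unit ball $B_X$, and let $C\subset X$ be nonempty, bounded, closed and convex. Given monotone bifunctions $F,\phi:C\times C\to\mathbb R$, the *generalized equilibrium problem* (GEP) asks for $x^*\in C$ with

$$F(x^*,y)+\phi(x^*,y)\ge0,\quad\forall\,y\in C. \tag{1.1}$$

It covers monotone variational inequalities, convex–concave games and the minimization of a sum of two convex functions; see [3]. We measure the error of $x\in C$ by the *dual gap*

$$\operatorname{gap}(x)=\sup_{y\in C}\,[F(y,x)+\phi(y,x)]. \tag{1.2}$$

Under the usual hypotheses (Assumption 2.1), the gap is nonnegative and vanishes exactly at the solutions. If $F(x,y)=f(y)-f(x)$ and $\phi(x,y)=g(y)-g(x)$, it equals $(f+g)(x)-\min_C(f+g)$.

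In 2013, Kazmi and Rizvi [14] coupled two such problems in Hilbert spaces through a bounded linear operator. In 2025, Olona and Narain [22] proposed an inertial viscosity method for this split problem with an additional demimetric fixed point constraint. Each of their iterations evaluates two *joint resolvents* $z=T_r^{(F,\phi)}x$, defined by $z\in C$ and

$$F(z,y)+\phi(z,y)+\tfrac1r\langle z-x,y-z\rangle\ge0,\quad\forall\,y\in C. \tag{1.3}$$

Problem (1.3) is again a GEP. To profit from the decomposition $F+\phi$, one needs a *splitting method*, which treats $F$ and $\phi$ one at a time.

Moudafi [18] studied ergodic splitting methods for (1.1). In 2012, Briceño-Arias [4] applied the Douglas–Rachford scheme of Lions and Mercier [16],

$$\begin{cases}y_n=T_r^{\phi}x_n,\\ z_n=T_r^{F}(2y_n-x_n),\\ x_{n+1}=x_n+\lambda_n(z_n-y_n),\end{cases} \tag{1.4}$$

where $T_r^F$ and $T_r^\phi$ are the individual resolvents. He proved weak convergence of $\{y_n\}$ for solvable problems in Hilbert space, provided that

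(i) $\lambda_n\in(0,2)$ and $\sum_n\lambda_n(2-\lambda_n)=\infty$;

(ii) $\operatorname{span}(C-C)$ is closed.

The case $\lambda_n=2$ is the Peaceman–Rachford method. For Lipschitz convex functions on a Hilbert space, the averaged iterates have error $O(1/N)$ [10], and this order is optimal [28].

The natural norm of a problem is often not Hilbertian. For example, the unit ball of $L^p[0,1]$, $p>2$, is a closed convex subset of $L^2[0,1]$ that violates (ii). Convergent splitting methods exist in reflexive spaces [9]. However, the standard $O(1/N)$ estimates [8, 20] need strongly convex functions, bounded on bounded sets, on both $X$ and $X^*$. By Kwapień's theorem [15], this forces $X$ to be isomorphic to a Hilbert space. Sherman [26] overcame the corresponding obstacle for bilinear problems in $\ell^\infty$ geometry, using a regularizer that couples primal and dual variables. We know of no earlier $O(1/N)$ splitting method for general pairs in a space not isomorphic to a Hilbert space.

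In this article we show that the rate is governed by the UMD constant $\beta_p$. Let $\mathcal E_N(X)$ be the least worst-case gap that a deterministic method can guarantee with $N$ resolvent calls, when $C=B_X$ and each $\phi(y,\cdot)$ is $1$-Lipschitz. Resolvents are understood in the general sense of [2, 5]: the term $(z-x)/r$ may be replaced by a monotone operator, called the kernel. For $1<p<\infty$ and reflexive $Y\neq\{0\}$, we prove

$$\mathcal E_N(X)\le\frac{\beta_p(X)}{N-1},\qquad \lim_{N\to\infty}N\,\mathcal E_N\big(L^p([0,1];Y)\big)=\beta_p(Y)\in[1,\infty]. \tag{1.5}$$

The lower bound already holds for minimizing a sum of two $1$-Lipschitz convex functions. The order $1/N$ persists in every UMD space if the kernels must be subdifferentials. As an application, we bound the cost of (1.3) for bounded bifunctions, assuming in place of (ii) that $C-C$ is the unit ball of a UMD space.

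These results count calls, not the work inside a call. The kernels change from step to step. They are explicit in scalar $L^p$, whereas in a general UMD space we only prove that they exist. The necessity of UMD is proved for $L^p([0,1];Y)$, not for every $X$.

Several ideas come from earlier work. Our auxiliary functions are built by Burkholder's method [6, 7], in the bilinear form used by Nazarov and Treil [19]. Kalton, Konyagin and Veselý [13] related UMD to writing quadratic forms as differences of convex functions. Martingale type is known to govern mirror descent [27], and Burkholder functions were used in online learning in [11]. The lower bound uses a resisting oracle in the sense of [21].

Section 2 fixes the model and collects known results. Section 3 contains the algorithm and the proof of (1.5). Section 4 gives the explicit method in $L^p$.

## 2. Preliminaries

Throughout, $1<p<\infty$, $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$.

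**Assumption 2.1.** Each bifunction $G:C\times C\to\mathbb R$ under consideration satisfies, for all $x,y,z\in C$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Both bifunctions of [22, Lemma 2.6] have these properties.

**Definition 2.2.** A *kernel* is a maximal monotone operator $K:X\to2^{X^*}$ with domain $X$. A *call* to $G$ with kernel $K$ returns a pair $(u,k)$, the *answer*, such that

$$u\in C,\qquad k\in Ku,\qquad G(u,y)+\langle k,y-u\rangle\ge0,\quad\forall\,y\in C. \tag{2.1}$$

A *method with $N$ calls* is a deterministic rule that makes $N$ calls, each to $F$ or to $\phi$, and then outputs a point of $C$. Its choices may depend on $X$, $C$, $N$ and the earlier answers.

For $C=B_X$, the *error* of a method is the supremum of the gap of its output. This supremum runs over all pairs $(F,\phi)$ in which every $\phi(y,\cdot)$ is $1$-Lipschitz, and over all valid answers. We write $\mathcal E_N(X)$ for the infimum of the errors of all methods with $N$ calls.

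In Hilbert space, the kernel $Ku=(u-x)/r$ gives $u=T_r^Gx$. The kernels $\nabla\psi-\nabla\psi(x)$ give the Bregman resolvents used in [23].

**Lemma 2.3.** ([1, 25]) *Every call has an answer.*

Indeed, put $A_Gu=\{a\in X^*:G(u,y)\ge\langle a,y-u\rangle\ \forall y\in C\}$ for $u\in C$. This operator is maximal monotone by [1, Theorem 3.5], applied in an equivalent smooth and strictly convex norm. By [25], $A_G+K$ is maximal monotone. Its domain is bounded, so it is surjective and has a zero.

The *Fitzpatrick function* of a maximal monotone operator $K$ is

$$\Phi_K(x,\xi)=\sup_{u\in X,\ k\in Ku}\,[\langle\xi,x\rangle-\langle\xi-k,x-u\rangle].$$

It is convex and lower semicontinuous, and $\Phi_K(x,\xi)\ge\langle\xi,x\rangle$ with equality on the graph of $K$.

**Lemma 2.4.** ([17]) *If $X$ is reflexive, every minimal element among the convex functions on $X\times X^*$ that majorize the duality pairing is the Fitzpatrick function of a maximal monotone operator.*

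**Definition 2.5.** The constant $\beta_p(X)$ is the least $\beta\le\infty$ such that

$$\Big\|\sum_j\theta_jd_j\Big\|_{L^p(X)}\le\beta\Big\|\sum_jd_j\Big\|_{L^p(X)}$$

for all signs $\theta_j$ and all $X$-valued martingale difference sequences $(d_j)$ on finite probability spaces. If it is finite, $X$ is a *UMD space*.

This property does not depend on $p$ and implies reflexivity. The reflexive Lebesgue, Sobolev and Schatten spaces have it, and $\beta_p(L^p([0,1];Y))=\beta_p(Y)$; see [12]. Burkholder [6] proved that $\beta_p(\mathbb R)=p^*-1$.

**Lemma 2.6.** ([12, Sections 4.2 and 4.4]) *Let $X$ be a UMD space and $\beta=\beta_p(X)$. Let $(d_j)$ and $(e_j)$ be martingale difference sequences for one filtration $(\mathcal F_j)$ on a finite probability space.*

(i) *If $e_j=\theta_jd_j$ with $\mathcal F_{j-1}$-measurable signs $\theta_j$, then $\|\sum e_j\|_p\le\beta\|\sum d_j\|_p$.*

(ii) *If $e_j$ and $d_j$ have the same conditional law given $\mathcal F_{j-1}$ for all $j$, then $\|\sum e_j\|_p\le\beta^2\|\sum d_j\|_p$.*

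Part (i) follows by revealing $1_{\{\theta_j=1\}}d_j$ and $1_{\{\theta_j=-1\}}d_j$ one after the other. Part (ii) is the tangent sequence inequality of Hitczenko and McConnell.

Finally, a Banach space is *finitely representable* in $X$ if each of its finite-dimensional subspaces embeds in $X$ with distortion arbitrarily close to $1$.

## 3. Main result

Let $C\subset B_X$ and $N\ge2$. On $Z=X\times X^*$ define

$$q(x,\xi)=\langle\xi,x\rangle,\qquad\Theta(x,\xi)=\frac{\|x\|^p}{p}+\frac{\|\xi\|^{p'}}{p'}.$$

Let $G_n=F$ for odd $n$ and $G_n=\phi$ for even $n$. Put $\sigma_n=(-1)^{n-1}$, $\omega_1=\omega_N=1$, and $\omega_n=2$ for $1<n<N$. The partial sums $\epsilon_n=\sum_{j\le n}\sigma_j\omega_j$ satisfy

$$\epsilon_0=\epsilon_N=0,\qquad\epsilon_n=\sigma_n\quad(0<n<N).$$

**Algorithm.**

*Initialization:* Choose a function $V_0:Z\to[0,\infty)$.

*Iterative process:* For $n=1,\dots,N$, let

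$$\begin{cases}W_n(x,\xi)=\omega_n^{-1}V_{n-1}(x,-\sigma_n\xi)+\langle\xi,x\rangle,\\ K_n\text{ be a kernel with }\Phi_{K_n}\le W_n,\\ (u_n,k_n)\text{ be the answer of }G_n\text{ to the kernel }K_n,\\ V_n(x,\xi)=V_{n-1}(x,\xi)-\omega_n\langle k_n+\sigma_n\xi,\,x-u_n\rangle.\end{cases} \tag{3.1}$$

*Output:* The convex combinations

$$\bar u=\frac1{N-1}\sum_{n\text{ odd}}\omega_nu_n,\qquad\bar v=\frac1{N-1}\sum_{n\text{ even}}\omega_nu_n.$$

The first two lemmas supply $V_0$ and the kernels. Consider a list $z_i=(x_i,\xi_i)\in Z$, $1\le i\le m$, with mean $\bar z=(\bar x,\bar\xi)$. For a function $\Psi$ on $Z$ and a permutation $\pi$, set

$$\Delta_\Psi=\frac1m\sum_i\Psi(z_i)-\Psi(\bar z),$$

$$c_\pi=\frac1m\sum_i\langle\xi_i-\bar\xi,x_{\pi(i)}-\bar x\rangle=\frac1m\sum_i\langle\xi_i,x_{\pi(i)}\rangle-q(\bar z).$$

Then $\Delta_q=c_{\rm id}$, and the average of $c_\pi$ over all $\pi$ is zero. For a list $(z+w,z-w)$, the two values of $c_\pi$ are $\pm q(w)$.

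**Lemma 3.1.** *Let $X$ be a UMD space and $\beta=\beta_p(X)$. There are functions $\Psi_1,\Psi_2$ on $Z$ with $0\le\Psi_\nu\le\beta^\nu\Theta$ such that*

(i) *$\Psi_1+\epsilon q$ is convex whenever $|\epsilon|\le1$;*

(ii) *$\Delta_{\Psi_2}\ge c_\pi$ for every list and every $\pi$.*

*Proof.* Consider finite rooted trees labelled by points of $Z$, in which the label of each internal node is the mean of the labels of its children. Each internal node also carries a permutation $\pi$ of its children, and hence a number $c_\pi$. For $\nu=1$ we require every internal node to have two children.

Walk from the root, always moving to a uniformly chosen child, and stop at a leaf. The labels form a martingale $(M_j,M_j^*)$ with final value $(M,M^*)$. Define

$$\Psi_\nu(z)=\inf\ \mathbb E\Big[\beta^\nu\Theta(M,M^*)-\sum_{\text{visited internal nodes}}c_\pi\Big],$$

where the infimum is over all such trees with root label $z$. The one-node tree gives $\Psi_\nu\le\beta^\nu\Theta$. Joining trees under a new root gives

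$$\Psi_\nu(\bar z)\le\frac1m\sum_i\Psi_\nu(z_i)-c_\pi, \tag{3.2}$$

with $m=2$ if $\nu=1$.

Suppose that the root label is $0$, and let $d_j=M_j-M_{j-1}$. When step $j$ leads to child $i$, let $e_j$ be the increment that child $\pi(i)$ would have produced. After the walk stops, let $e_j=0$. Part (i) of Lemma 2.6 applies if $\nu=1$, and part (ii) applies if $\nu=2$. With the inequalities of Hölder and Young, we get

$$\mathbb E\sum c_\pi=\sum_j\mathbb E\langle M_j^*-M_{j-1}^*,e_j\rangle=\mathbb E\Big\langle M^*,\sum_je_j\Big\rangle\le\beta^\nu\|M^*\|_{p'}\|M\|_p\le\beta^\nu\,\mathbb E\,\Theta(M,M^*).$$

Hence $\Psi_\nu(0)=0$. Since $\Psi_\nu$ is even, (3.2) for the list $(z,-z)$ gives $\Psi_\nu(z)\ge|q(z)|\ge0$.

Statement (ii) is now (3.2). For $|\epsilon|\le1$, (3.2) also shows that $\Psi_1+\epsilon q$ is midpoint convex. It is bounded on bounded sets, so it is convex. $\square$

**Lemma 3.2.** *Let $W:Z\to\mathbb R$ satisfy $W\ge q$.*

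(i) *If $W$ is convex, there is a kernel $K$ with $\Phi_K\le W$.*

(ii) *If $\Delta_W\ge c_\pi$ for every list and every $\pi$, there is a continuous convex $\psi:X\to\mathbb R$ with $\Phi_{\partial\psi}\le W$.*

*Proof.* (i) The infimum of a chain of convex majorants of $q$ is again a convex majorant of $q$. By Zorn's lemma and Lemma 2.4, there is a maximal monotone $K$ with $\Phi_K\le W$.

To find its domain, fix $x\in X$ and put $\chi(y)=\inf_\xi[\Phi_K(y,\xi)-\langle\xi,x\rangle]$. This function is convex and satisfies $\chi(x)\ge0$. It lies below $\Phi_K(\cdot,0)$, which is finite and therefore continuous. So $\chi$ has a subgradient $k$ at $x$. For $\xi\in Ky$,

$$\langle\xi,y-x\rangle\ge\chi(y)\ge\langle k,y-x\rangle.$$

Maximality gives $k\in Kx$.

(ii) We adapt Rockafellar's construction [24]. Let

$$\psi(x)=\sup\sum_{i=1}^m\big[\langle\xi_i,x_{i+1}\rangle-W(x_i,\xi_i)\big],$$

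where the supremum is over all lists with $x_1=0$, and $x_{m+1}=x$. This function is convex and lower semicontinuous. The hypotheses give $\sum_iW(z_i)\ge\sum_i\langle\xi_i,x_{\pi(i)}\rangle$, and cyclic permutations then show that $\psi(0)\le0$. Appending $(x,\xi)$ to a list gives

$$\psi(x)+\langle\xi,u\rangle-W(x,\xi)\le\psi(u),\quad\forall\,u\in X.$$

Taking $u=0$, we see that $\psi$ is finite, hence continuous. For $k\in\partial\psi(u)$ we obtain $W(x,\xi)\ge\langle k,x-u\rangle+\langle\xi,u\rangle$. This says that $\Phi_{\partial\psi}\le W$. $\square$

**Theorem 3.3.** *Let $X$ be a UMD space, $\beta=\beta_p(X)$ and $C\subset B_X$. Let $F$ and $\phi$ satisfy Assumption 2.1. With $V_0=\Psi_1$, Algorithm (3.1) is well defined and*

$$F(y,\bar u)+\phi(y,\bar v)+\|\bar u-\bar v\|\le\frac{\gamma}{N-1},\quad\forall\,y\in C, \tag{3.3}$$

*where $\gamma=\beta$. With $V_0(x,\xi)=3\Psi_2(x,\xi)+3\Psi_2(x,-\xi)$, all kernels can be taken to be subdifferentials, and (3.3) holds with $\gamma=6\beta^2$. In both cases, if every $\phi(y,\cdot)$ is $1$-Lipschitz, then $\operatorname{gap}(\bar u)\le\gamma/(N-1)$.*

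*Proof.* We show by induction that $K_n$ exists and $V_n\ge0$. Suppose that $V_{n-1}\ge0$, so that $W_n\ge q$. The function $V_{n-1}-V_0+\epsilon_{n-1}q$ is affine, and therefore

$$\omega_nW_n(x,\xi)=(V_0-\epsilon_nq)(x,-\sigma_n\xi)+\text{an affine function}.$$

For the first choice of $V_0$, the function $W_n$ is convex by Lemma 3.1(i), and Lemma 3.2(i) provides $K_n$.

For the second choice, fix a list and let $\kappa=\max_\pi|c_\pi|$. Both $\max_\pi c_\pi$ and $\max_\pi(-c_\pi)$ are nonnegative, so $\Delta_{V_0}\ge3\kappa$. Since $V_0$ is even in $\xi$, it follows that $\Delta_{W_n}\ge(3\kappa-\kappa)/\omega_n\ge\kappa$. Now Lemma 3.2(ii) provides $K_n$.

In either case, $\Phi_{K_n}\le W_n$ and $k_n\in K_nu_n$ yield

$$V_n(x,-\sigma_n\xi)=V_{n-1}(x,-\sigma_n\xi)+\omega_n\langle\xi-k_n,x-u_n\rangle\ge0.$$

This completes the induction.

Let $S_n=\sum_{j\le n}\sigma_j\omega_ju_j$, so that $S_N=(N-1)(\bar u-\bar v)$. Because $\epsilon_N=0$,

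$$0\le V_N(y,\xi)=V_0(y,\xi)-\sum_n\omega_n\langle k_n,y-u_n\rangle+\langle\xi,S_N\rangle.$$

Choose $\xi\in B_{X^*}$ with $\langle\xi,S_N\rangle=-\|S_N\|$. Since $V_0\le\gamma\Theta$, we obtain

$$\sum_{n=1}^N\omega_n\langle k_n,y-u_n\rangle+\|S_N\|\le\gamma,\quad\forall\,y\in B_X. \tag{3.4}$$

By (A2) and (2.1), $G_n(y,u_n)\le-G_n(u_n,y)\le\langle k_n,y-u_n\rangle$ for $y\in C$. Convexity of $G_n(y,\cdot)$ now turns (3.4) into (3.3). The last assertion follows from $\phi(y,\bar u)\le\phi(y,\bar v)+\|\bar u-\bar v\|$. $\square$

We turn to the lower bound. Regard $\{1,\dots,m\}^h$ as the set of leaves of a rooted tree, and let $|o\wedge o'|$ be the length of the longest common prefix of two leaves. An *alternating tree* in $X$ of height $h$, width $m$ and margin $s>0$ is a family $(x_o,\xi_o)\in B_X\times B_{X^*}$, indexed by the leaves, such that

$$\langle\xi_o,x_{o'}\rangle=\begin{cases}0,&|o\wedge o'|\text{ even},\\ s,&|o\wedge o'|\text{ odd}.\end{cases} \tag{3.5}$$

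**Lemma 3.4.** *Let $0<b<\beta_p(Y)$. There is an integer $n$ such that, for all $h$ and $m$, the space $\ell^p(Y)$ contains an alternating tree of height $h$, width $m$ and margin $s=b/(h+2n)$.*

*Proof.* By Definition 2.5 and duality, there are a finite probability space with a filtration $(\mathcal F_j)_{j=0}^n$, martingale differences $d_1,\dots,d_n$ with sum $M$, and a $Y^*$-valued variable $M^*$ such that

$$\|M\|_p=\|M^*\|_{p'}=1,\qquad\sum_j|a_j|>b,\quad\text{where }a_j=\mathbb E\langle M^*,d_j\rangle.$$

Adjoin a uniform sign $\theta$ and a uniform point $t\in[0,1]$, independent of each other and of everything else. For a function $\tau(\theta,t)\in\{0,\dots,n\}$, let $\mathcal G_\tau$ be the $\sigma$-algebra that reveals $(\theta,t)$ and the atom of $\mathcal F_{\tau(\theta,t)}$. Then

$$I(\tau):=\mathbb E\big\langle\mathbb E(\theta M^*|\mathcal G_\tau),\mathbb E(M|\mathcal G_\tau)\big\rangle=\mathbb E\Big[\theta\sum_{j\le\tau}a_j\Big].$$

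Start from $\tau=0$, where $I=0$, and treat $j=1,\dots,n$ in turn. Take $\lfloor|a_j|/(2s)\rfloor$ disjoint subintervals of $[0,1]$ of length $2s/|a_j|$. On each interval, one interval after another, raise $\tau$ from $j-1$ to $j$ in two moves: first where $\theta=\operatorname{sgn}a_j$, then where $\theta=-\operatorname{sgn}a_j$. The first move takes $I$ from $0$ to $s$, and the second takes it back to $0$. Record the $\sigma$-algebra after each move. Finally raise $\tau$ to $j$ at the remaining points $t$, for both signs at once and without recording. This leaves $I$ unchanged.

At least $b/s-2n=h$ moves are recorded. Only finitely many intervals occur, so we may replace $t$ by its cell in a finite partition. We thus obtain a filtration $\mathcal H_0\subset\dots\subset\mathcal H_h$ of a finite probability space along which $I$ takes the values $0,s,0,s,\dots$.

Now assign to each node of depth $j$ a random atom of $\mathcal H_j$. The root receives each atom with its probability. Given the atom of a node, its children independently receive subatoms with their conditional probabilities. For a leaf $o$, let $x_o$ and $\xi_o$ be the values of $\mathbb E(M|\mathcal H_h)$ and $\mathbb E(\theta M^*|\mathcal H_h)$ on the atom of $o$.

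These are random variables on a finite probability space $\Omega$, of norm at most $1$ in $L^p(\Omega;Y)$ and $L^{p'}(\Omega;Y^*)$ respectively. If $|o\wedge o'|=j$, then $\xi_o$ and $x_{o'}$ are conditionally independent given the atom of the common ancestor of depth $j$. Their conditional means are $\mathbb E(\theta M^*|\mathcal H_j)$ and $\mathbb E(M|\mathcal H_j)$. This proves (3.5). To finish, embed $L^p(\Omega;Y)$ isometrically in $\ell^p(Y)$ and extend the functionals. $\square$

**Lemma 3.5.** *Let $X$ be reflexive and infinite-dimensional, and let $0<s<1/9$. If $X$ contains alternating trees of height $N+1$, margin $s$ and every width, then*

$$\mathcal E_N(X)\ge s':=(1-3\sqrt s)^2s.$$

*The bound holds already for $F(x,y)=f_0(y)-f_0(x)$ and $\phi(x,y)=f_1(y)-f_1(x)$, with $f_0,f_1$ convex and $1$-Lipschitz.*

*Proof.* Fix a method, a number $\delta\in(0,s'/2)$ and a tree of width $m>Ns'/\delta$. Multiply all $x_o$ and $\xi_o$ by $1-3\sqrt s$, so that the margin becomes $s'$. Define

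$$\alpha_o^0(x)=\langle\xi_o,x\rangle-\delta,\qquad\alpha_o^1(x)=s'-\delta-\langle\xi_o,x\rangle.$$

For $i\in\{0,1\}$,

$$\alpha_o^i(x_{o'})=\begin{cases}-\delta,&|o\wedge o'|\equiv i\pmod2,\\ s'-\delta,&\text{otherwise}.\end{cases} \tag{3.6}$$

We answer the calls before fixing $f_0$ and $f_1$. We keep a current node $v$ and a nonempty set of its children, called *live*. The leaves at or below live children are also called live. Initially $v$ is the root and all its children are live.

For each $i$ we also keep a set $R_i$, initially empty, of records $(u,\ell)$. Here $u\in C=B_X$, and $\ell$ is affine and $1$-Lipschitz. We maintain, for all $(u,\ell),(u',\ell')\in R_i$ and all live leaves $o$,

$$\ell'(u)\le\ell(u),\qquad\ell(x_o)\le0,\qquad\alpha_o^i(u)\le\ell(u). \tag{3.7}$$

*Answering a call.* Suppose that the method calls $f_i$ with kernel $K$. If the depth of $v$ does not have the parity of $i$, replace $v$ by a live child and declare all children of the new $v$ live. The set of live leaves does not grow.

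Let $P\subset X\times\mathbb R$ consist of the points $(u',\ell'(u'))$ for $(u',\ell')\in R_i$ and the points $(x_o,0)$ for live leaves $o$. The function

$$\hat f(x)=\min\{t+\|x-w\|:(w,t)\in\operatorname{conv}P\}$$

is convex and $1$-Lipschitz, and $\hat f(w)\le t$ for $(w,t)\in P$. By (3.7), it majorizes every $\ell'$ recorded in $R_i$.

Return an answer $(u,k)$ for the bifunction $\hat f(y)-\hat f(x)$. Then $u$ minimizes $\hat f+k$ on $C$. Hence there is $a\in\partial\hat f(u)$ with $\langle a+k,y-u\rangle\ge0$ for all $y\in C$. Add to $R_i$ the record $(u,\ell)$, where $\ell=\hat f(u)+\langle a,\cdot-u\rangle$. Note that

$$u\text{ minimizes }\ell+k\text{ on }C. \tag{3.8}$$

Since $\ell\le\hat f$ and $\ell(u)=\hat f(u)$, the first two inequalities of (3.7) persist.

For the third, write a pair $(w,t)$ attaining $\hat f(u)$ as a convex combination of points of $P$. Let $\lambda_j$ be the total weight of the leaves belonging to the live child $j$, and let $\Lambda=\sum_j\lambda_j$. For a leaf $o$ belonging to $j$, (3.6) and (3.7) give

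$$\alpha_o^i(u)-\ell(u)\le\alpha_o^i(w)-t\le\lambda_j(s'-\delta)-(\Lambda-\lambda_j)\delta=s'\lambda_j-\delta\Lambda.$$

Discard the children with $s'\lambda_j>\delta\Lambda$. There are at most $s'/\delta$ of them, and (3.7) is restored. Since $m>Ns'/\delta$ and the depth of $v$ never exceeds $N$, a live child always remains.

*Fixing the functions.* Let $\bar x$ be the output, and choose a live leaf $o$. Let $X_0$ be the span of $\bar x$, $x_o$ and all recorded points. Take finitely many unit functionals whose maximum modulus at each $w\in X_0$ is at least $\|w\|/2$. Choose a unit vector $e$ annihilated by these functionals, by $\xi_o$, and by the linear parts of all recorded $\ell$. For $w\in X_0$,

$$\|e-w\|\ge\max\{\|w\|/2,\,1-\|w\|\}\ge\tfrac13.$$

So there is $e^*\in X^*$ that vanishes on $X_0$, with $\langle e^*,e\rangle=1$ and $\|e^*\|\le3$.

Let $f_i$ be the maximum of $\alpha_o^i-\sqrt s\,e^*$ and the functions $\ell$ recorded in $R_i$. It is convex and $1$-Lipschitz. For $(u,\ell)\in R_i$ we have $f_i\ge\ell$, and (3.7) gives $f_i(u)=\ell(u)$. By (3.8), all our answers are valid for $(f_0,f_1)$.

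The point $y=x_o+\sqrt s\,e$ belongs to $C$, and $f_i(y)\le0$ by (3.6) and (3.7). On the other hand,

$$(f_0+f_1)(\bar x)\ge\alpha_o^0(\bar x)+\alpha_o^1(\bar x)=s'-2\delta.$$

Thus $\operatorname{gap}(\bar x)\ge s'-2\delta$. Since $\delta$ was arbitrary, the lemma follows. $\square$

**Theorem 3.6.** *Let $1<p<\infty$, let $Y\ne\{0\}$ be reflexive, and let $X=L^p([0,1];Y)$. Then*

$$\lim_{N\to\infty}N\,\mathcal E_N(X)=\beta_p(Y).$$

*Methods with error $O(1/N)$ exist in $X$ if and only if $Y$ is a UMD space. This equivalence remains true if only subdifferential kernels are allowed.*

*Proof.* Theorem 3.3 gives $\limsup N\mathcal E_N(X)\le\beta_p(X)=\beta_p(Y)$. It also gives error $O(1/N)$ with subdifferential kernels when $Y$ is a UMD space.

For the lower bound we use only that $X$ is reflexive and that $\ell^p(Y)$ is finitely representable in $X$. Let $0<b<\beta_p(Y)$ and $\eta>0$, and take $n$ from Lemma 3.4. Embed the span of the vectors $x_o$ of a tree in $X$ with distortion at most $1+\eta$, and extend the functionals by the Hahn–Banach theorem. In this way $X$ contains alternating trees of height $N+1$, every width, and margin

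$$s=\frac{b}{(1+\eta)(N+1+2n)}.$$

Lemma 3.5 yields $\liminf N\mathcal E_N(X)\ge b/(1+\eta)$. Let $\eta\downarrow0$ and $b\uparrow\beta_p(Y)$. $\square$

**Corollary 3.7.** (i) *In every infinite-dimensional UMD space, $\mathcal E_N(X)$ has exact order $1/N$.*

(ii) *If $X$ is reflexive and $\ell^1$ is finitely representable in $X$, then $\mathcal E_N(X)\ge1/144$ for all $N$.*

*Proof.* (i) By Dvoretzky's theorem, $\ell^2$ is finitely representable in $X$. The preceding proof with $p=2$ and $Y=\mathbb R$ gives $\liminf N\mathcal E_N(X)\ge1$. Theorem 3.3 gives the upper bound.

(ii) In $\ell^1$, take distinct basis vectors as the $x_o$ and define $\xi_o\in\ell^\infty$ by (3.5) with $s=1$. Transfer these trees to $X$, scale the margin down to $1/36$, and apply Lemma 3.5. $\square$

Part (ii) applies to $(\bigoplus_n\ell^1_n)_{\ell^2}$, so reflexivity alone guarantees no rate.

We now return to the joint resolvent (1.3). The next result needs neither a Lipschitz condition nor closedness of $\operatorname{span}(C-C)$.

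**Corollary 3.8.** *Let $C$ be a nonempty bounded closed convex subset of a Hilbert space $(H,|\cdot|)$. Suppose that $X=\operatorname{span}(C-C)$, with unit ball $C-C$, is a UMD space, and let $\beta=\beta_p(X)$. Let $F$ and $\phi$ satisfy Assumption 2.1 and be bounded above by $M>0$. Using $N\ge2$ calls with kernels on $X$, one can do either of the following.*

(i) *Find $\bar x\in C$ with $\operatorname{gap}(\bar x)\le2M\beta/(N-1)$.*

(ii) *Given $x\in H$ and $r>0$, find $\bar x\in C$ with*

$$|\bar x-T_r^{(F,\phi)}x|^2\le\frac{(4rM+\rho^2)\beta}{N-1},\qquad\rho=\sup_{y\in C}|y-x|.$$

*Proof.* Translate so that $0\in C$; then $C\subset B_X$. Since $X$ embeds continuously in $H$, the set $C$ is closed in $X$ and Assumption 2.1 holds there.

Suppose more generally that $F\le M_1$ and $\phi\le M_2$, and let $\lambda=M_1+M_2>0$. Run the algorithm for $F/\lambda$ and $\phi/\lambda$, which amounts to multiplying the kernels by $\lambda$. Write $\bar u-\bar v=t(c_2-c_1)$ with $t=\|\bar u-\bar v\|$ and $c_1,c_2\in C$. Put

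$$\bar x=\frac{\bar u+tc_1}{1+t}=\frac{\bar v+tc_2}{1+t}.$$

By (A4) and (3.3), every $y\in C$ satisfies

$$F(y,\bar x)+\phi(y,\bar x)\le\frac{F(y,\bar u)+\phi(y,\bar v)+\lambda t}{1+t}\le\frac{\lambda\beta}{N-1}.$$

This proves (i).

For (ii), replace $F$ by $F_r(u,y)=F(u,y)+(|y-x|^2-|u-x|^2)/(2r)$ and take $\lambda=2M+\rho^2/(2r)$. A call to $F$ with kernel $u\mapsto Ku+(u-x)/r$ provides an answer for $F_r$ with kernel $K$. For $z=T_r^{(F,\phi)}x$, (1.3) gives $F_r(z,\bar x)+\phi(z,\bar x)\ge|\bar x-z|^2/(2r)$. Taking $y=z$ above completes the proof. $\square$

## 4. Examples

**Example 4.1.** Let $X=L^p(\mu)$, $C\subset B_X$ and $\beta=p^*-1$. We give explicit kernels for which (3.3) holds with $\gamma=\beta$. By Theorem 3.6, this constant is optimal in $L^p[0,1]$.

For real $x,y$, put

$$D_0(x,y)=\frac{\beta|x|^p-\beta^{1-p}|y|^p}{p},\qquad D_1(x,y)=(\beta|x|-|y|)\Big(\frac{|x|+|y|}{p^*}\Big)^{p-1}.$$

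Let $D=D_1$ where $(p-2)(|y|-\beta|x|)\ge0$, and $D=D_0$ elsewhere. Up to a negative factor, this is Burkholder's function. His inequality [7]

$$|y|^p-\beta^p|x|^p\le p(1-1/p^*)^{p-1}(|y|-\beta|x|)(|x|+|y|)^{p-1}$$

says that $D_1\le D_0$. Hence $D\le D_0$. Also $D(x,0)\ge0$.

The function $D$ is $C^1$. Indeed, on the ray $y=\beta x>0$ both formulas vanish and have $y$-derivative $-x^{p-1}$, and the normal derivative of $D_1$ vanishes on each axis where $D_1$ is used. We claim that for $\epsilon,\epsilon'\in[-1,1]$ and $S\in\mathbb R$,

$$x\mapsto(D_x+\epsilon'D_y)(x,\epsilon x-S)\quad\text{is nondecreasing}. \tag{4.1}$$

By symmetry and continuity, it suffices to check that $Q=(\partial_x+\epsilon\partial_y)(\partial_x+\epsilon'\partial_y)D$ is nonnegative inside the two regions of the positive quadrant. Where $D_0$ is used, we have $y^{p-2}\le(\beta x)^{p-2}$, so

$$Q\ge(p-1)(\beta-\beta^{-1})x^{p-2}\ge0.$$

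Where $D_1$ is used, write $r=x+y$. Then

$$Q=(p-1)(p^*)^{1-p}r^{p-2}\Big[p^*(2+\epsilon+\epsilon')+(1+\epsilon)(1+\epsilon')\Big(p^*(p-2)\frac xr-p\Big)\Big].$$

Since $p^*(p-2)x/r-p\ge-p^*$, the bracket is at least $p^*(1-\epsilon\epsilon')\ge0$. This proves (4.1).

Start with $S_0=0\in L^p$ and $g_0=0\in L^{p'}$. For $n=1,\dots,N$, applying $D_x$ and $D_y$ pointwise, let

$$\begin{cases}K_nu=\omega_n^{-1}\big[(D_x+\epsilon_nD_y)(u,\epsilon_{n-1}u-S_{n-1})-g_{n-1}\big],\\ u_n\in C,\quad G_n(u_n,y)+\langle K_nu_n,y-u_n\rangle\ge0,\quad\forall\,y\in C,\\ S_n=S_{n-1}+\sigma_n\omega_nu_n,\qquad g_n=g_{n-1}+\omega_nK_nu_n.\end{cases} \tag{4.2}$$

The gradient of $D$ is continuous and homogeneous of degree $p-1$, so $K_n:L^p\to L^{p'}$ is continuous. By (4.1), it is the gradient of a convex integral functional, and hence a kernel. For $p=2$ and $1<n<N$, (4.2) reduces to $u_n=T_1^{G_n}g_{n-1}$ and $g_n=2u_n-g_{n-1}$, which is the Peaceman–Rachford method.

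To prove the estimate, put

$$P_n(y)=\int D(y,\epsilon_ny-S_n)\,d\mu,\qquad\ell_n(y)=\sum_{j\le n}\omega_j\langle K_ju_j,y-u_j\rangle.$$

Each $P_n$ is convex by (4.1), and $\ell_0=0\le P_0$. Suppose that $\ell_{n-1}\le P_{n-1}$. Since $\epsilon_nu_n-S_n=\epsilon_{n-1}u_n-S_{n-1}$, we have

$$P_n(u_n)=P_{n-1}(u_n)\ge\ell_{n-1}(u_n)=\ell_n(u_n),\qquad\nabla P_n(u_n)=g_n=\nabla\ell_n.$$

Convexity gives $\ell_n\le P_n$. For $\|y\|\le1$, the bound $D\le D_0$ and Young's inequality now yield

$$\ell_N(y)\le P_N(y)\le\frac\beta p-\frac{\beta^{1-p}}p\|S_N\|^p\le\beta-\|S_N\|.$$

This is (3.4), and (3.3) follows as before.

**Example 4.2.** Let $C\subset[-1,1]^d$ with $d\ge8$, and let each $\phi(y,\cdot)$ be $1$-Lipschitz in the maximum norm. Take $p=\ln d$, and let $\mu$ be the uniform probability measure on $d$ points. Then $\|x\|_p\le\|x\|_\infty\le\mathrm e\|x\|_p$. Scheme (4.2), applied to $F/\mathrm e$ and $\phi/\mathrm e$, gives

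$$\operatorname{gap}(\bar u)\le\frac{\mathrm e\,(\ln d-1)}{N-1}.$$

The Euclidean choice $p=2$ gives the bound $\sqrt d/(N-1)$. For $d=10^6$, the two numerators are about $35$ and $1000$.

## References

[1] K. Aoyama, Y. Kimura and W. Takahashi, *Maximal monotone operators and maximal monotone functions for equilibrium problems*, J. Convex Anal., **15** (2008), 395–409.

[2] H.H. Bauschke, X. Wang and L. Yao, *General resolvents for monotone operators: characterization and extension*, arXiv:0810.3905.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

[4] L.M. Briceño-Arias, *A Douglas–Rachford splitting method for solving equilibrium problems*, Nonlinear Anal., **75** (2012), 6053–6059.

[5] M.N. Bùi and P.L. Combettes, *Warped proximal iterations for monotone inclusions*, J. Math. Anal. Appl., **491** (2020), Article ID 124315.

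[6] D.L. Burkholder, *Boundary value problems and sharp inequalities for martingale transforms*, Ann. Probab., **12** (1984), 647–702.

[7] D.L. Burkholder, *Explorations in martingale theory and its applications*, Lecture Notes in Math., **1464**, Springer, 1991, 1–66.

[8] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal–dual algorithm*, Math. Program., **159** (2016), 253–287.

[9] P.L. Combettes and Q.V. Nguyen, *Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn–Tucker set*, J. Convex Anal., **23** (2016), 481–510.

[10] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, 115–163.

[11] D.J. Foster, A. Rakhlin and K. Sridharan, *ZigZag: a new approach to adaptive online learning*, Proc. Mach. Learn. Res., **65** (2017), 876–924.

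[12] T. Hytönen, J. van Neerven, M. Veraar and L. Weis, *Analysis in Banach Spaces, Vol. I*, Springer, 2016.

[13] N. Kalton, S.V. Konyagin and L. Veselý, *Delta-semidefinite and delta-convex quadratic forms in Banach spaces*, Positivity, **12** (2008), 221–240.

[14] K.R. Kazmi and S.H. Rizvi, *Iterative approximation of a common solution of a split generalized equilibrium problem and a fixed point problem for nonexpansive semigroup*, Math. Sci., **7** (2013), Article ID 1.

[15] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math., **44** (1972), 583–595.

[16] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16** (1979), 964–979.

[17] J.-E. Martínez-Legaz and B.F. Svaiter, *Minimal convex functions bounded below by the duality product*, Proc. Amer. Math. Soc., **136** (2008), 873–878.

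[18] A. Moudafi, *On the convergence of splitting proximal methods for equilibrium problems in Hilbert spaces*, J. Math. Anal. Appl., **359** (2009), 508–513.

[19] F. Nazarov and S. Treil, *The hunt for a Bellman function*, St. Petersburg Math. J., **8** (1997), 721–824.

[20] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., **15** (2004), 229–251.

[21] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[22] M.A. Olona and O.K. Narain, *An iterative method for a common solution of fixed point problem and split generalized equilibrium problem*, Nonlinear Funct. Anal. Appl., **30**(1) (2025), 133–152.

[23] S. Reich and S. Sabach, *Three strong convergence theorems regarding iterative methods for solving equilibrium problems in reflexive Banach spaces*, Contemp. Math., **568** (2012), 225–240.

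[24] R.T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math., **17** (1966), 497–510.

[25] R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., **149** (1970), 75–88.

[26] J. Sherman, *Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow*, Proc. 49th ACM Symposium on Theory of Computing, 2017, 452–460.

[27] N. Srebro, K. Sridharan and A. Tewari, *On the universality of online mirror descent*, Adv. Neural Inf. Process. Syst., **24** (2011).

[28] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., **29** (2016).
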